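# On the Convergence Ratios for the *UniSAT7* Problem: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract** The *UniSAT7* model encodes a CNF formula in $m$ variables as a nonnegative polynomial whose zeros are the satisfying assignments. Gu, Gu and Du proved that the Hessian of this polynomial is positive definite at every zero, and deduced local convergence rates for three optimization methods. We give a short, self-contained proof of these results, based on the observation that the Hessian at a zero is *diagonal*, with entries at least 8. Let $a$ and $A$ be its smallest and largest entries. Along sequences that converge to the zero, and with exact line search, the objective values have convergence ratio at most $[(A-a)/(A+a)]^2$ for steepest descent, and at most $1-a/(A(m-1))$ for Gauss-Southwell coordinate descent when $m\ge2$. Newton's method, started close enough to the zero, converges with order at least two. Each rate takes a few lines, and no convergence theorem is quoted. We also show that such coordinate descent sequences converge quadratically over every $m$ steps.

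**Keywords** satisfiability problem, nonlinear programming, Hessian matrix, convergence ratio, coordinate descent

## 1 Introduction

An instance of the satisfiability (SAT) problem is a conjunction of clauses in Boolean variables $x_1,\ldots,x_m$, and the task is to make every clause true. One approach replaces the formula by a function on real space and minimizes it numerically. The *UniSAT7* model is a construction of this kind.

The main theorem of Gu, Gu and Du [1] describes this model near a solution. The Hessian at the solution is positive definite. Consequently, steepest descent and coordinate descent converge linearly there, with explicit bounds on the ratios, and Newton's method converges with order at least two. Their proof obtains positive definiteness by comparing two Taylor expansions along a line. It then quotes textbook theorems for two of the methods and treats the third in a long appendix.

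In this paper we derive all four statements from one factorization. Let $\mathbf y^*$ be a solution. Every clause has a true literal, so every term of the objective function is divisible by some $(y_j-y_j^*)^2$. The quadratic part of the function at $\mathbf y^*$ therefore has no cross terms, and the methods can be analyzed one coordinate at a time. For steepest descent, the remaining work is a scalar inequality. For coordinate descent, it is the deletion of one term from a sum of squares.

Section 2 discusses earlier proofs, and Section 3 defines the model and the methods. The whole proof of the main theorem is in Section 4. Section 5 draws further consequences of the diagonal form, and Section 6 concludes.

## 2 Previous Work

The related results fall into four groups.

- *Continuous models for SAT.* The *UniSAT* models are due to Gu [2]. The theorem reproved here consists of Theorems 3, 9, 10 and 11 of [1], part of which appeared earlier in [3]. We keep the idea from [1] that the penalty term supplies positivity while the clause terms can only add to it. Recently, Karalias et al. [4] gave sufficient conditions for convergence of projected gradient descent on a different, multilinear objective. Their conditions also designate one true literal in each clause. We know of no earlier statement of the diagonal form for *UniSAT7*.

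- *Steepest descent.* For quadratic functions, the ratio $[(A-a)/(A+a)]^2$ is classically derived from the Kantorovich inequality, and [1] quotes its local nonquadratic version from Luenberger [5]. De Klerk, Glineur and Taylor [6] proved the corresponding bound for all smooth strongly convex functions by combining five inequalities with suitable multipliers. It also follows from a sharp estimate for the classical fixed step $2/(A+a)$, as explained in [7]. We use the same step for comparison, but need none of these estimates.

- *Coordinate descent.* The appendix of [1] computes the step length asymptotically and estimates quadratic forms in the Hessian and its inverse. The shortest general argument we know is the one in Nutini et al. [8, Section 3]. It combines a descent inequality with a strong convexity inequality, and gives a bound with $m$ in place of $m-1$. That paper also examines diagonal quadratics. Our function need not be convex, and we use neither inequality. The gain from $m$ to $m-1$ comes, as in [1], from the gradient component annihilated by the preceding step.

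- *Newton's method.* Our argument is the standard one [5, 9], written out for completeness.

Bounding an exact line search by a convenient trial point is also standard [7, 8]. The simplification here comes from the diagonal form, which lets us read off the value at each trial point directly.

## 3 The *UniSAT7* Problem Model

Let $F=C_1\wedge\cdots\wedge C_n$ be a CNF formula in $x_1,\ldots,x_m$. As in [1], a variable occurs at most once in each clause. Associate the factor $(y_j-1)^2$ with the literal $x_j$, and the factor $(y_j+1)^2$ with the literal $\bar x_j$. Let $c_i(\mathbf y)$ be the product of the factors of the literals of $C_i$. The objective function on $\mathbb R^m$ is

$$f(\mathbf y)=\sum_{i=1}^n c_i(\mathbf y)+\sum_{j=1}^m (y_j-1)^2(y_j+1)^2. \tag{1}$$

We call the second sum the *penalty*, and a zero of $f$ a *solution*. Reading $1$ as true and $-1$ as false, the solutions are exactly the points of $\{-1,1\}^m$ that satisfy $F$.

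Write $\mathbf g=(g_1,\ldots,g_m)$ for the gradient of $f$ at $\mathbf y$, regarded as a column vector, and $\mathbf H(\mathbf y)$ for the Hessian. The three methods move from $\mathbf y$ to a point $\mathbf y'$ as follows.

- *Steepest descent:* $\mathbf y'$ minimizes $f$ on the ray $\{\mathbf y-t\mathbf g: t\ge0\}$.
- *Newton's method:* $\mathbf y'=\mathbf y-\mathbf H(\mathbf y)^{-1}\mathbf g$.
- *Coordinate descent (Gauss-Southwell rule):* choose $j$ with $|g_j|$ largest, and obtain $\mathbf y'$ by minimizing $f$ over the $j$th coordinate.

Ties are broken arbitrarily. The minima exist because the penalty tends to infinity with $\|\mathbf y\|$.

**Definition 1.** *The values $f(\mathbf y_k)$ have convergence ratio at most $\beta$ if, for every $\varepsilon>0$, the inequality $f(\mathbf y_{k+1})\le(\beta+\varepsilon)f(\mathbf y_k)$ holds for all large $k$. A sequence $\mathbf y_k\to\mathbf y^*$ has order at least two if $\|\mathbf y_{k+1}-\mathbf y^*\|=O(\|\mathbf y_k-\mathbf y^*\|^2)$.*

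The ratios in Theorems 9 and 11 of [1] are upper bounds in this sense, as is explicit in Proposition 6 and Lemma 8 there, from which they are deduced.

## 4 Convergence Ratios

Fix a solution $\mathbf y^*$, and put $\mathbf z=\mathbf y-\mathbf y^*$ and $r=\|\mathbf z\|$. The $O$-estimates below hold for all sufficiently small $r$, with constants depending only on $F$ and $\mathbf y^*$.

**Theorem 2.** *The Hessian $\mathbf H(\mathbf y^*)$ is a diagonal matrix with diagonal entries $h_1,\ldots,h_m\ge 8$. In particular, it is positive definite. Moreover,*

$$f(\mathbf y)=\frac12\sum_{j=1}^m h_jz_j^2+O(r^3),\qquad g_j=h_jz_j+O(r^2),\qquad \mathbf H(\mathbf y)=\mathbf H(\mathbf y^*)+O(r). \tag{2}$$

*Proof.* In each clause choose a literal that is true at $\mathbf y^*$. If its variable is $x_j$, its factor is $(y_j-y_j^*)^2=z_j^2$. The $j$th penalty term is $z_j^2(y_j+y_j^*)^2$. Collecting terms gives

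$$f(\mathbf y)=\sum_{j=1}^m z_j^2\,w_j(\mathbf y), \tag{3}$$

where $w_j$ is $(y_j+y_j^*)^2$ plus a sum of squares of polynomials. Put $h_j=2w_j(\mathbf y^*)\ge8$. By (3), the polynomial $f-\frac12\sum_j h_jz_j^2$ contains only monomials of degree at least three in $\mathbf z$. All the assertions follow from this and from differentiating once and twice. □

Thus $a=\min_j h_j$ and $A=\max_j h_j$ are the extreme eigenvalues of $\mathbf H(\mathbf y^*)$. By (2), $f(\mathbf y)$ lies between two positive multiples of $r^2$. An error $O(r^3)$ can therefore be written as $O(r)f(\mathbf y)$.

**Theorem 3.** *Let $\rho=(A-a)/(A+a)$. A steepest descent step from $\mathbf y$ near $\mathbf y^*$ satisfies*

$$f(\mathbf y')\le\big(\rho^2+O(r)\big)f(\mathbf y).$$

*Hence, along any steepest descent sequence converging to $\mathbf y^*$, the values of $f$ have convergence ratio at most $\rho^2<1$.*

*Proof.* Take the trial point $\tilde{\mathbf y}=\mathbf y-t\mathbf g$ with $t=2/(A+a)$. By (2), $\tilde y_j-y_j^*=(1-th_j)z_j+O(r^2)$. Since $a\le h_j\le A$, we have $|1-th_j|\le\rho$. Applying (2) at $\tilde{\mathbf y}$ and at $\mathbf y$ gives

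$$f(\mathbf y')\le f(\tilde{\mathbf y})=\frac12\sum_j(1-th_j)^2h_jz_j^2+O(r^3)\le\rho^2f(\mathbf y)+O(r^3).\qquad\square$$

**Theorem 4.** *Newton's method, started sufficiently close to $\mathbf y^*$, is well defined and converges to $\mathbf y^*$ with order at least two.*

*Proof.* As $\mathbf H(\mathbf y^*)$ is invertible, $\mathbf H(\mathbf y)^{-1}$ exists and is bounded near $\mathbf y^*$. By (2),

$$\mathbf y'-\mathbf y^*=\mathbf H(\mathbf y)^{-1}\big(\mathbf H(\mathbf y)\mathbf z-\mathbf g\big)=O(r^2).$$

On a small enough ball about $\mathbf y^*$, the error is therefore at least halved by each step. The iterates stay in the ball and converge, and the same estimate gives the order. □

**Theorem 5.** *Let $m\ge2$. If $\mathbf y$ is near $\mathbf y^*$ and some component of $\mathbf g$ is zero, a coordinate descent step satisfies*

$$f(\mathbf y')\le\Big(1-\frac{a}{A(m-1)}+O(r)\Big)f(\mathbf y).$$

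*Hence, along any coordinate descent sequence converging to $\mathbf y^*$, the values of $f$ have convergence ratio at most $1-\frac{a}{A(m-1)}<1$.*

*Proof.* Let $j$ be the selected coordinate, and obtain the trial point $\tilde{\mathbf y}$ by replacing $y_j$ with $y_j^*$. This deletes the $j$th term of the sum in (2). Also by (2), $h_iz_i^2=g_i^2/h_i+O(r^3)$ for every $i$. Therefore

$$f(\mathbf y)-f(\mathbf y')\ge f(\mathbf y)-f(\tilde{\mathbf y})=\frac{g_j^2}{2h_j}+O(r^3)\ge\frac{g_j^2}{2A}-O(r^3).$$

At most $m-1$ components of $\mathbf g$ are nonzero, and $|g_j|$ is the largest in absolute value, so

$$f(\mathbf y)=\sum_i\frac{g_i^2}{2h_i}+O(r^3)\le(m-1)\frac{g_j^2}{2a}+O(r^3).$$

Eliminating $g_j^2$ gives the stated inequality. It applies at every step after the first whose starting point is near $\mathbf y^*$, because minimizing over a coordinate makes that component of the gradient zero. □

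Theorems 2–5 give Theorems 3, 9, 10 and 11 of [1], with the same constants. This completes the proof of the main theorem.

*Remark.* The appendix of [1] describes the new point by requiring $f$ to be stationary there along the search line. The ratios in Theorems 3 and 5 hold under that convention too. Indeed, $f$ is convex on a small ball about $\mathbf y^*$, by Theorem 2. Along a sequence converging to $\mathbf y^*$, both $\mathbf y'$ and $\tilde{\mathbf y}$ eventually lie in this ball. They are on the same search line, so stationarity gives $f(\mathbf y')\le f(\tilde{\mathbf y})$.

## 5 Further Consequences for the Descent Methods

Nothing in this section is needed for the main theorem.

Theorems 3 and 5 assume, as do their counterparts in [1], that the iterates converge to $\mathbf y^*$. An exact line search can jump between solutions. For $F=x_1\vee x_2$ and small $\varepsilon>0$, a coordinate step from $(1,1+\varepsilon)$ may end at $(1,-1)$. Nevertheless, a start close to a solution suffices for linear convergence of the values.

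**Corollary 6.** *Let $F$ be satisfiable, and consider steepest descent, or coordinate descent with $m\ge2$. Let $\beta<1$ exceed the ratio bound of Theorem 3 or Theorem 5, respectively, at every solution. Then there is $\delta>0$ such that $f(\mathbf y_0)<\delta$ implies $f(\mathbf y_{k+1})\le\beta f(\mathbf y_k)$ for all $k\ge1$.*

Such a $\beta$ exists because there are finitely many solutions.

*Proof.* Around each solution take an open ball on which the one-step inequality holds with factor $\beta$. Outside these balls $f$ is continuous, has no zero, and tends to infinity, so it has a positive minimum $\delta$ there. The values $f(\mathbf y_k)$ do not increase, so every iterate lies in one of the balls. □

The factorization (3) also gives the eigenvalues explicitly. Call a clause *critical for $x_j$* if it has exactly one literal true at $\mathbf y^*$, and the variable of that literal is $x_j$. A false literal has factor 4 at $\mathbf y^*$, and a true literal has factor 0. Hence

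$$h_j=8+2\sum_{C\text{ critical for }x_j}4^{|C|-1}, \tag{4}$$

where $|C|$ is the number of literals in $C$. Suppose that clauses have at most $l$ literals and that each variable occurs in at most $d$ clauses. Then $A/a\le\kappa:=1+4^{l-2}d$. The ratios in Theorems 3 and 5 are then at most $[(\kappa-1)/(\kappa+1)]^2$ and $1-1/(\kappa m)$, respectively.

Finally, coordinate descent is eventually much faster than Theorem 5 indicates. This is to be expected from the classical principle that nonlinear relaxation behaves locally like linear relaxation on the Hessian [9]. The following argument handles the Gauss-Southwell order directly.

**Theorem 7.** *Along any coordinate descent sequence converging to a solution $\mathbf y^*$, we have $f(\mathbf y_{k+m})=O\big(f(\mathbf y_k)^2\big)$ as $k\to\infty$.*

*Proof.* Take $k$ large and put $\eta=\|\mathbf y_k-\mathbf y^*\|$. The values of $f$ do not increase, and near $\mathbf y^*$ they are comparable to the squared error. All later iterates therefore have error $O(\eta)$, and satisfy $g_i=h_iz_i+O(\eta^2)$ with a uniform constant.

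Consider the $m$ steps from $\mathbf y_k$ to $\mathbf y_{k+m}$. Just after coordinate $i$ is updated, $g_i=0$, and so $z_i=O(\eta^2)$. This remains true afterwards, since $z_i$ changes only when coordinate $i$ is updated again.

If the $m$ steps use distinct coordinates, then $\mathbf z=O(\eta^2)$ at $\mathbf y_{k+m}$. Otherwise, some step selects a coordinate $j$ already updated during these steps. Just before that step, $\max_i|g_i|=|g_j|=O(\eta^2)$, and so again $\mathbf z=O(\eta^2)$. In both cases one of $\mathbf y_k,\ldots,\mathbf y_{k+m}$ has value $O(\eta^4)$. Thus $f(\mathbf y_{k+m})=O(\eta^4)=O(f(\mathbf y_k)^2)$. □

Positive definiteness alone does not imply Theorem 7. For the quadratic $u^2+2cuv+v^2$ with $0<|c|<1$, every coordinate step after the first multiplies the value by exactly $c^2$.

## 6 Conclusion

At a solution of the *UniSAT7* problem, the Hessian is diagonal because every clause contains a true literal. This fact gives positive definiteness and the three convergence rates of Gu, Gu and Du by direct calculation. It also gives the eigenvalues explicitly, and shows that Gauss-Southwell sequences converging to a solution do so quadratically over every $m$ steps.

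All the convergence results here are local and concern the penalized function (1). They do not bound the time needed to reach a neighborhood of a solution.
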